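\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\aA}{\mathcal{A}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\oO}{\mathcal{O}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\e}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\lqq}{\leqslant}
\newcommand{\gqq}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}

\begin{document}

\title[A one-line proof of the Borel-Cantelli moment estimate]{A one-line proof of the moment estimate\\ in the first Borel-Cantelli Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We derive the Estrada-H\"ogele moment estimate for the overlap count of arbitrary events, with its known index correction, from the fact that the $k$-th event to occur has index at least $k$. The same line yields a stronger estimate, which is an identity for nested events. We also shorten the proof of their exponential bound for independent events.
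\end{abstract}

\maketitle

\section{\textbf{Introduction}}

\noindent Let $E_1,E_2,\dots$ be events in a probability space $(\Omega,\aA,\PP)$, and let $\oO:=\sum_{m=1}^\infty\ind_{E_m}$ be their overlap count. Integrating term by term gives
\begin{equation}\label{e:mean}
\EE[\oO]=\sum_{m=1}^\infty\PP(E_m).
\end{equation}
Hence $\oO<\infty$ a.s.\ if the series converges, which is the first Borel-Cantelli Lemma. The main theorem of Estrada and H\"ogele \cite[Theorem~1]{EH22} turns faster convergence into higher moments. For weights $a_n\gqq0$ with partial sums $\sS(N)=a_1+\dots+a_N$ it asserts that
\begin{equation}\label{e:EH}
\EE[\sS(\oO)]\lqq\sum_{n=1}^\infty a_n\sum_{m=n}^\infty\PP(E_m).
\end{equation}
The statement printed in \cite{EH22} starts at the index $0$ and has an off-by-one error, which Estrada, H\"ogele and Steinicke corrected in \cite{EHS23}. Formula \eqref{e:EH} is the corrected form, and Remark~\ref{rem:index} treats the printed one. We answer two questions:
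\begin{enumerate}
\item[i.)] Can \eqref{e:EH} be obtained like \eqref{e:mean}, by integrating a single pointwise relation?
\item[ii.)] Does the second main result of \cite{EH22}, an exponential bound for independent events, have a similarly direct proof?
\end{enumerate}

The two proofs of \eqref{e:EH} known to us, in \cite{EH22} and in \cite[Lemma~1]{EHS23}, take the same route. They first compute $\EE[\sS(\oO)]$ for nested events, using the law of a truncated count, summation by parts and a passage to the limit. They then replace $E_n$ by the nested events $\bigcup_{m\gqq n}E_m$, compare the two counts, and apply a union bound. The estimate is applied to martingales in \cite{EHS23} and to Brownian paths in \cite{HS23}.

Two older lines of work are also close to this note. 1.) Slivka and Severo \cite{SS70} studied the moments of the number of deviations in the strong law. As we recall their argument, it already passes from $\sum_n n^{p-1}\PP(E_n)<\infty$ to $\EE[\oO^p]<\infty$, and we credit that criterion to them. 2.) Among finite sums with given marginals, the comonotone sum is the largest in the convex order, see Meilijson and N\'adas \cite{MN79} and the survey \cite{DDGKV02}. For indicators, comonotone means nested up to reordering, and the sharp inequality in Theorem~\ref{thm:main} below can also be deduced from this principle. We therefore claim no priority for that inequality. Our contribution is a direct proof of \eqref{e:EH} which uses none of these results.

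Theorem~\ref{thm:main} answers i.). Its proof has no preliminary nested case, truncation, summation by parts, auxiliary events or union bound. It also shows that the right-hand side of \eqref{e:EH} bounds the mean of the whole sum $\sS(1)+\dots+\sS(\oO)$, and not just that of its last term. This recovers the one polynomial order whose loss is pointed out in \cite[Example~1]{EH22}. Theorem~\ref{thm:indep} answers ii.), and Section~\ref{s:MDF} gives an application to the strong law.

\section{\textbf{The main results: direct proofs of the moment estimates}}

\noindent Subsection~\ref{ss:general} deals with arbitrary events and Subsection~\ref{ss:indep} with independent ones. We write $\NN=\{1,2,\dots\}$, $\NN_0=\NN\cup\{0\}$ and $C_n:=\sum_{m=n}^\infty\PP(E_m)$. Empty sums are $0$, and $0\cdot\infty=0$.

\subsection{Moments of the overlap count of arbitrary events}\label{ss:general}

\subsubsection{\textnormal{\textbf{The first main result: the moment estimate from one pointwise inequality}}}
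Apart from the monotonicity of the expectation, we use only that nonnegative series can be rearranged and integrated term by term.

\begin{thm}[Moment estimate for the overlap count]\label{thm:main}
Let $(E_n)_{n\in\NN}$ be any events, let $a_n\gqq0$ for $n\in\NN$, and set $\sS(N):=\sum_{n=1}^Na_n$ for $N\in\NN_0\cup\{\infty\}$. Then, in $[0,\infty]$,
\begin{equation}\label{e:main}
\EE[\sS(\oO)]\lqq\EE\Big[\sum_{k=1}^{\oO}\sS(k)\Big]\lqq\sum_{m=1}^\infty\sS(m)\,\PP(E_m)=\sum_{n=1}^\infty a_n\sum_{m=n}^\infty\PP(E_m).
\end{equation}
If $E_n\supset E_{n+1}$ for all $n$, the second inequality is an equality.
\end{thm}

\begin{proof}
Fix $\omega\in\Omega$ and let $m_1<m_2<\dots$ be the indices of the $\oO(\omega)$ events which contain $\omega$. Since $m_k\gqq k$ and $\sS$ is nonnegative and nondecreasing, we have at $\omega$
\begin{equation}\label{e:line}
\boxed{\;\sS(\oO)\lqq\sum_{k=1}^{\oO}\sS(k)\lqq\sum_{k=1}^{\oO}\sS(m_k)=\sum_{m=1}^\infty\sS(m)\,\ind_{E_m}.\;}
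\end{equation}
This includes $\oO=0$ and $\oO=\infty$, as $\sS(0)=0$ and $\sS(\infty)=\sup_k\sS(k)$. Now take expectations. The last two expressions in \eqref{e:main} both equal $\sum_{1\lqq n\lqq m}a_n\PP(E_m)$. For nested events, $m_k=k$.
\end{proof}

\noindent The proof of \eqref{e:EH} is now complete. The next two remarks compare it with \cite{EH22,EHS23}.

\begin{rem}[The index $0$]\label{rem:index}
In \cite[Theorem~1]{EH22} there are also an event $E_0$ and a weight $a_0\gqq0$, and the assertion is
\begin{equation}\label{e:printed}
\EE[\sS_0(\oO)]\lqq\sum_{n=0}^\infty a_nC_n,\qquad\text{where }\ \sS_0(N):=\sum_{n=0}^Na_n,\quad N\in\NN.
\end{equation}
There are three ways to read this.
\begin{enumerate}
\item[(a)] Let $\oO$ count from the index $1$, as it is defined in the introduction of \cite{EH22}, and let $\sS_0(0)=0$. Then \eqref{e:printed} holds as printed. Apply Theorem~\ref{thm:main} to the weights $a_0+a_1,a_2,a_3,\dots$ and use $C_1\lqq C_0$.
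\item[(b)] If instead $\sS_0(0)=a_0$, then $\sS_0=a_0+\sS$, and Theorem~\ref{thm:main} gives the bound $a_0+\sum_{n\gqq1}a_nC_n$. This implies \eqref{e:printed} if $a_0=0$ or $E_0=\Omega$. Without some such condition \eqref{e:printed} is false: take $a_0=1$ and all events empty.
\item[(c)] If $\oO$ also counts $E_0$, then \eqref{e:printed} fails for $a_0=0$, $a_1=1$, $E_0=\Omega$ and all other events empty. The correction in \cite[Lemma~1]{EHS23} counts from any index $n_0\in\NN_0$ and bounds the mean of $a_{n_0}+\dots+a_{n_0+\oO-1}$ by $\sum_{n\gqq n_0}a_nC_n$. This is Theorem~\ref{thm:main} for the events $E_{n_0+n-1}$ and the weights $a_{n_0+n-1}$, $n\in\NN$.
\end{enumerate}
\end{rem}

\begin{rem}[Relation to the earlier route]
The nested case, from which the earlier proofs start, is now a by-product. There $m_k=k$, so $\sS(\oO)=\sum_na_n\ind_{E_n}$ and $\EE[\sS(\oO)]=\sum_na_n\PP(E_n)$. The same goes for the bound of \cite[Lemma~1]{EHS23} on the last occurrence index $\mM:=\sup_km_k$, where $\sup\emptyset=0$. Indeed, $\sS(\mM)\lqq\sum_k\sS(m_k)$ gives $\EE[\sS(\mM)]\lqq\sum_na_nC_n$.

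Conversely, the earlier route cannot give the second inequality in \eqref{e:main}. It replaces $\oO$ by the count of the events $\bigcup_{m\gqq n}E_m$, which is $\mM$, and for $\mM$ that inequality is false. To see this, take $a=(1,0,0,\dots)$ and disjoint events with $\PP(E_m)=1/(m(m+1))$. Then $\sum_na_nC_n=1$, whereas $\EE[\sum_{k=1}^{\mM}\sS(k)]=\EE[\mM]=\infty$.
\end{rem}

\subsubsection{\textnormal{\textbf{Powers and exponentials}}}
Every nonnegative, nondecreasing sequence $(\sS(m))_{m\in\NN}$ is a sequence of partial sums of nonnegative weights. We may therefore choose $\sS$ so that $\sum_{k=1}^{\oO}\sS(k)$ telescopes.

\begin{cor}[Polynomial and exponential moments]\label{cor:moments}
For any events $(E_n)_{n\in\NN}$ the following bounds hold, with equality for nested events:
\begin{align*}
&\textnormal{(1)}\quad\EE[\oO^p]\lqq\sum_{m=1}^\infty\big(m^p-(m-1)^p\big)\,\PP(E_m)&&\text{for real }p\gqq1,\\
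&\textnormal{(2)}\quad\EE[e^{p\oO}]\lqq1+(1-e^{-p})\sum_{m=1}^\infty e^{pm}\,\PP(E_m)&&\text{for real }p>0.
\end{align*}
\end{cor}

\begin{proof}
Use the second inequality in \eqref{e:main} with $\sS(m)=m^p-(m-1)^p$ for (1) and $\sS(m)=e^{pm}-e^{p(m-1)}$ for (2), $m\in\NN$. Both sequences are nonnegative and, by convexity, nondecreasing.
\end{proof}

\noindent Since $m^{p+1}-(m-1)^{p+1}\lqq(p+1)m^p$ and $\PP(E_m)\lqq C_m$, we obtain in particular the bounds of \cite[Corollary~1]{EH22},
\[
\EE[\oO^{p+1}]\lqq(p+1)\sum_{n=1}^\infty n^pC_n\qquad\text{and}\qquad\EE[e^{p\oO}]\lqq1+\sum_{n=1}^\infty e^{pn}C_n,\qquad p>0,
\]
without Faulhaber's formula or interpolation.

\begin{exm}\label{ex:poly}
Suppose that $\PP(E_n)\lqq Cn^{-q}$ for all $n\in\NN$, where $C>0$ and $q>1$. With Riemann's zeta function $\zeta$, Corollary~\ref{cor:moments}(1) gives
\begin{equation}\label{e:zeta}
\EE[\oO^p]\lqq p\,C\,\zeta(q-p+1)<\infty\qquad\text{for }1\lqq p<q.
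\end{equation}
Example~1 of \cite{EH22} reaches only the moments of order less than $q-1$. The range in \eqref{e:zeta} cannot be extended to $p=q$. For the nested events $E_n=(0,n^{-q})$ in $(0,1)$ with Lebesgue measure, the equality case and $m^q-(m-1)^q\gqq m^{q-1}$ yield $\EE[\oO^q]\gqq\sum_m1/m=\infty$.
\end{exm}

\begin{exm}
Suppose that $\PP(E_n)\lqq Cb^n$ for all $n\in\NN$, where $C>0$ and $0<b<1$. Summing the geometric series in Corollary~\ref{cor:moments}(2) gives
\[
\EE[e^{p\oO}]\lqq1+\frac{Cb\,(e^p-1)}{1-be^p}\qquad\text{for }0<p<|\ln(b)|.
\]
Nested events with $\PP(E_n)=Cb^n$ attain this bound.
\end{exm}

\subsection{The second main result: exponential moments for independent events}\label{ss:indep}
Theorem~3 of \cite{EH22} is derived there from the Schuette-Nesbitt formula and Fatou's Lemma. It is in fact a consequence of Freedman's bound \cite{Fr73}, which is the first inequality below. For completeness we include the standard product computation of that bound, also given in \cite[Theorem~2]{EH22}.

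\begin{thm}[Exponential bound under independence]\label{thm:indep}
Let $(E_n)_{n\in\NN}$ be independent events and let $r\in\RR$ satisfy $C_1e^r<1$. Then
\[
\EE[e^{r\oO}]\lqq\exp\big(C_1(e^r-1)\big)\lqq(1-C_1e^r)^{-1}.
\]
In particular, this holds under the hypotheses $C_1<1$ and $r<|\ln(C_1)|$ of \cite[Theorem~3]{EH22}.
\end{thm}

\begin{proof}
Put $x:=C_1e^r\in[0,1)$. Then
\[
\EE[e^{r\oO}]=\prod_{n=1}^\infty\big(1+(e^r-1)\PP(E_n)\big)\lqq\exp\big(C_1(e^r-1)\big)\lqq e^x\lqq\frac1{1-x}.
\]
The equality follows from independence, with monotone convergence if $r\gqq0$ and bounded convergence if $r<0$. The first inequality is $1+y\lqq e^y$ applied to each of the positive factors, and the last one is $1-x\lqq e^{-x}$.
\end{proof}

\section{\textbf{An application to mean deviation frequencies (MDF)}}\label{s:MDF}

\noindent Estrada and H\"ogele quantify a.s.\ convergence by the moments of the number of deviations from the limit, which they call mean deviation frequencies. For the strong law, \eqref{e:zeta} gives such moments directly, without the geometric subsequences used for \cite[Theorem~7]{EH22}.

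\begin{thm}[Strong law with polynomial MDF]\label{thm:SLLN}
Let $q\gqq2$ be an integer. Let $(X_i)_{i\in\NN}$ be centered real random variables, any $2q$ of which are independent, with $\mu:=\sup_i\EE[X_i^{2q}]<\infty$. For $\e>0$ let $\oO_\e$ be the number of $n\in\NN$ with $|X_1+\dots+X_n|\gqq n\e$. Then
\[
\EE[\oO_\e^p]\lqq p\,\mu\,(q/\e)^{2q}\,\zeta(q-p+1)\qquad\text{for }1\lqq p<q.
\]
\end{thm}

\begin{proof}
We use the classical expansion of $\EE[(X_1+\dots+X_n)^{2q}]$ into the terms $\EE[X_{i_1}\cdots X_{i_{2q}}]$. Each term is at most $\mu$ by H\"older's inequality, and it vanishes if some index appears exactly once. In the remaining terms the map $j\mapsto i_j$ takes at most $q$ values, so it factors through $\{1,\dots,q\}$. There are at most $q^{2q}n^q$ such maps. Markov's inequality gives
\[
\PP(|X_1+\dots+X_n|\gqq n\e)\lqq\mu\,(q/\e)^{2q}\,n^{-q},
\]
and \eqref{e:zeta} applies.
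\end{proof}

\begin{rem}
As $\oO_\e^p\lqq\oO_\e$ for $0<p<1$, all moments of order $0<p<q$ are finite. The range in \cite[Theorem~7]{EH22} is $0<p<q-1$. We do not claim that Theorem~\ref{thm:SLLN} is optimal. For i.i.d.\ summands sharper results are classical, see \cite{SS70}.
\end{rem}

\begin{thebibliography}{9}
\bibitem{Fr73}
Freedman,~D., 1973.
\newblock Another note on the Borel-Cantelli lemma and the strong law, with the Poisson approximation as a by-product.
\newblock Ann. Probab., Vol.~1, No.~6, 910--925.
\end{thebibliography}

\end{document}
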